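\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\epsilon}
\newcommand{\dkl}{D_{\mathrm{KL}}}

\title{Reweighting and Necessary Sample Size:\\ a Polynomial--Exponential Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Importance sampling requires a sample size that is exponential in the Kullback--Leibler divergence between target and proposal. This is often taken to mean that a smaller sample carries too little information about the target. We determine when that is true. The answer depends on the regularity of the expectation of the test function along the tempering path. For every convex, symmetric and translation invariant regularity class, we characterize the order of the logarithm of the smallest sample size at which \emph{some} estimator succeeds. Signed combinations of tempered importance sampling estimators attain it. For classes defined by bounds on all derivatives, and all but countably many accuracies, there are only two possibilities. The optimal sample size is either an integer power of the largest divergence allowed, up to constants, or it is exponential, with a rate that we identify. The exponential case occurs if and only if the class is not quasi-analytic. For analytic classes the power, the weights and the hardest problems are explicit.
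\end{abstract}

\noindent\textit{Keywords:} Importance Sampling; Information Barrier; Quasi-analyticity; Sample Size; Signed Weights.

\section{Introduction}

Let $\Q$ be a probability measure from which we can sample, and let $\p$ be a probability measure with $d\p/d\Q\propto e^{H}$. Importance sampling estimates $\p(\phi)$ by drawing $v^1,\dots,v^N$ from the proposal $\Q$ and averaging the values $\phi(v^n)$ with weights proportional to $e^{H(v^n)}$. Sanz-Alonso (2018) observed that $N$ non-negative normalized weights lie within Kullback--Leibler divergence $\log N$ of uniform weights. He deduced an information barrier: the method fails for some test function unless $\log N$ is at least of the order of $\dkl(\p\|\Q)$. Chatterjee \& Diaconis (2018) showed that $\exp\dkl$ is the right threshold when $H$ is concentrated. Both statements concern a particular estimator. Our aim is to find the barrier that applies to all estimators.

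The main idea is to place the target on the tempering path $\p_\beta(dx)\propto e^{\beta H(x)}\Q(dx)$ and to study the \emph{response}
\[
m(\beta):=\p_\beta(\phi).
\]
The quantity of interest is $m(1)$. Suppose that the variance of $H$ is at most $d$ along the path. Then $\dkl(\p\|\Q)\le d/2$, and in applications $d$ is proportional to the dimension. With $N=e^L$ samples, importance sampling recovers $m$ on a window $|\beta|\lesssim (L/d)^{1/2}$, with a precision that is a power of $1/N$. We show that in the worst case nothing more can be learned. Estimating $m(1)$ is therefore a problem of unique continuation: it is possible when responses that are small on the window are also small at $\beta=1$. Theorem \ref{th:general} makes this heuristic rigorous.

To use it we must say what is known about the response. We allow any convex, symmetric, translation invariant class $\C$, and write $N^*(d,\eps)$ for the least sample size at which accuracy $\eps$ can be guaranteed. Consider the classes defined by $|m^{(j)}|\le M_j$ for all $j$, with $(M_j)$ log-convex. Theorem \ref{th:dichotomy} shows that for all but countably many $\eps$,
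\begin{equation}\label{eq:intro}
\text{either}\qquad N^*(d,\eps)\asymp d^{\,k}\qquad\text{or}\qquad N^*(d,\eps)=\exp\bigl\{(b^2+o(1))\,d/2\bigr\},
\end{equation}
where $k$ is an integer and $0<b<1$. Both $k$ and $b$ are given by extremal problems for the class. The second alternative occurs for some $\eps$ if and only if $\sum_j M_j/M_{j+1}<\infty$, and then $b\to1$ as $\eps\to0$. In that case $\exp\dkl$ is a barrier for every estimator. In the other case it is a limitation of non-negative weights, which need exponentially many samples even when polynomially many contain the answer. For responses that are analytic and bounded by one in a strip of half-width $R$, the power in \eqref{eq:intro} is the integer part of $\log\eps/\log\tanh\{\pi/(4R)\}$.

We must also say which estimators compete. We allow any function of the pairs $(H(v^n),\phi(v^n))$, which is the information that importance sampling uses, and we ask for error at most $\eps$ with probability $3/4$. Algorithms that evaluate $H$ at new points, such as Markov chain Monte Carlo and annealing, use more information and are not covered.

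We now review related work. The exponential cost of importance sampling in high dimension was studied by Bengtsson et al.\ (2008), Agapiou et al.\ (2017) and Sanz-Alonso \& Wang (2021). Block \& Shetty (2026) proved lower bounds for arbitrary estimators of normalizing constants, over classes restricted only through the tails of the density. Expansions in the coupling have long been used in physics as a cheaper substitute for reweighting (Zwanzig, 1954; Allton et al., 2002). Analytic continuation from finitely many derivatives also underlies the interpolation method of Barvinok (2016), where the derivatives are computed from a known model. The idea of extrapolating is thus not new. What appears to be new is the optimal sample size and the exact condition under which extrapolation beats the exponential barrier. Our proofs pair a linear rule with a two-point test through a modulus of continuity, as in Donoho \& Liu (1991) and Polyanskiy \& Wu (2019). The explicit weights come from the optimal recovery formula for bounded analytic functions (Osipenko, 1976).

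Section \ref{sec:background} recalls what we need about importance sampling. Section \ref{sec:classes} introduces the classes and two basic lemmas. Section \ref{sec:main} contains the main results, Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} concludes.

Notation: We write $\nu(\psi)$ for the integral of $\psi$ with respect to $\nu$, and $\|\mu\|$ for the total variation norm of a signed measure. The samples $v^n$ are independent. The variable $\xi$ is standard Gaussian, so that $\mathrm{pr}(|\xi|>t)\le e^{-t^2/2}$. We write $a_d\asymp b_d$ if the ratio stays between two positive constants for all large $d$.

\section{Importance Sampling Background}\label{sec:background}

A \emph{problem} is a triple $(\Q,H,\phi)$ on any measurable space, with $|\phi|\le1$ and with $\Lambda(\beta):=\log\Q(e^{\beta H})$ finite for all real $\beta$. The variance of $H$ under $\p_\beta$ is $\Lambda''(\beta)$. We say that the problem has \emph{size at most $d$} if $\Lambda''\le d$ on $\R$. Writing $g_\beta:=d\p_\beta/d\Q$, we then have
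\begin{equation}\label{eq:div}
\dkl(\p_\beta\|\Q)=\int_0^\beta s\Lambda''(s)\,ds\le\frac{\beta^2d}{2},\qquad
\Q(g_\beta^2)=e^{\Lambda(2\beta)-2\Lambda(\beta)}\le e^{\beta^2d}.
\end{equation}
Both bounds are equalities for the \emph{Gaussian shift} $\Q=N(0,1)$, $H(x)=\sqrt d\,x$, for which $\p_\beta=N(\beta\sqrt d,1)$.

The autonormalized approximation of $\p_\beta$ is
\[
\pi_\beta^N:=\sum_{n=1}^N w_\beta^n\delta_{v^n},\qquad w^n_\beta:=\frac{e^{\beta H(v^n)}}{\sum_{l=1}^N e^{\beta H(v^l)}}.
\]
Given a finitely supported signed measure $\mu$ on $\R$, we call
\[
\pi^N_\mu:=\sum_\beta\mu(\{\beta\})\,\pi^N_\beta
\]
a \emph{signed rule}. It is a weighted empirical measure whose weights may be negative. The weights do not depend on $\phi$ and do not require the normalizing constant.

The first part of the next lemma is due to Agapiou et al.\ (2017). The second uses the truncation argument of Chatterjee \& Diaconis (2018).

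\begin{lemma}\label{lem:is}
For a problem of size at most $d$, let $\Delta_\beta:=\pi^N_\beta(\phi)-m(\beta)$.
\begin{itemize}
\item[i)] For all $\beta$, $(E\Delta_\beta^2)^{1/2}\le 2e^{\beta^2d/2}N^{-1/2}$.
\item[ii)] If $|\beta|\le1$, $t>0$ and $N\ge t^4\exp(\beta^2d/2+t\sqrt d)$, then $E|\Delta_\beta|\le 6/t^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Q^N$ be the empirical measure of the sample and $g=g_\beta$. Since $|\pi^N_\beta(\phi)|\le1$ and $\Q^N(g\phi)=\pi^N_\beta(\phi)\Q^N(g)$,
\[
|\Delta_\beta|\le|\Q^N(g)-\Q(g)|+|\Q^N(g\phi)-\Q(g\phi)|.
\]
Each term has $L^2$ norm at most $\{\Q(g^2)/N\}^{1/2}$, so \eqref{eq:div} gives i). Splitting according to whether $g\le T$, each term also has mean at most $(T/N)^{1/2}+2\p_\beta(g>T)$. Under $\p_\beta$ the variable $\log g$ has mean at most $\beta^2d/2$ and variance at most $d$. With $T=\exp(\beta^2d/2+t\sqrt d)$, Chebyshev's inequality gives $\p_\beta(g>T)\le t^{-2}$, and ii) follows.
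\end{proof}

\section{The Family of Response Classes}\label{sec:classes}

A \emph{response class} is a non-empty convex set $\C$ of functions from $\R$ to $[-1,1]$ with the following properties. Its members have a common Lipschitz constant $\kappa>0$. It is closed under locally uniform convergence. It is invariant under translations and under $m\mapsto-m$.

The class is \emph{smooth} if, for each $j$, the $j$th derivatives of its members exist and are uniformly bounded. By the Arzel\`a--Ascoli theorem a response class is compact, and in a smooth class convergence entails locally uniform convergence of every derivative. Table \ref{tab:classes} lists our running examples.

\begin{table}[ht]
\centering
\caption{Three families of response classes. The sequence $(M_j)$ is positive and log-convex, with $M_0=1$.}\label{tab:classes}
\smallskip
\begin{tabular}{l|lc}
Class & Members & Smooth\\ \hline
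$\mathcal L_\kappa$ & $|m|\le1$ and $m$ is $\kappa$-Lipschitz & no\\
$\C_M$ & $|m^{(j)}|\le M_j$ on $\R$ for all $j\ge0$ & yes\\
$\A_R$ & $m$ extends holomorphically to $|\mathrm{Im}\,z|<R$, with $|m|\le1$ & yes
\end{tabular}
\end{table}

Fix a class $\C$. An \emph{estimator} is a possibly randomized function of $(H(v^n),\phi(v^n))_{n\le N}$. It \emph{succeeds} if it is within $\eps$ of $\p(\phi)$ with probability at least $3/4$, for every problem of size at most $d$ whose response lies in $\C$. We let $N^*(d,\eps)$ be the least $N\ge1$ for which some estimator succeeds.

The results are expressed through the modulus
\[
\omega(W,\delta):=\max\{m(1):m\in\C,\ |m|\le\delta\text{ on }W\},\qquad W\subset\R,\ \delta\ge0,
\]
and the two related quantities
\[
\eps_k:=\max\{m(1):m\in\C,\ m^{(j)}(0)=0\text{ for }0\le j<k\},\qquad \eta(b):=\omega([-b,b],0).
\]
Here $0<b\le1$, and $\eps_k$ with $k\ge2$ is used only for smooth classes. Both quantities are non-increasing, and $\eta(b)\le\kappa(1-b)$.

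Every $u\in\C$ yields a problem. Take the Gaussian shift, with test function $u(x/\sqrt d)$. Its response is
\begin{equation}\label{eq:ud}
u_d(\beta):=E\,u(\beta+\xi/\sqrt d),\qquad\text{and}\qquad |u_d(1)-u(1)|\le\kappa/\sqrt d.
\end{equation}
The function $u_d$ belongs to $\C$, because it is a locally uniform limit of convex combinations of translates of $u$.

For comparison with what follows, we first record that weights of bounded total mass are subject to an exponential barrier in every class. The case $\Gamma=1$ includes all non-negative normalized weights.

\begin{proposition}\label{prop:mass}
Let $s:=(\eps_1-\eps)/3>0$ and $d\ge\kappa^2/s^2$. If an estimator of the form $\sum_nw^n\phi(v^n)$ with $\sum_n|w^n|\le\Gamma$ succeeds, then
\[
N\ge\tfrac34\exp\{s^2d/(2\kappa^2\Gamma^2)\}.
\]
\end{proposition}

\begin{proof}
Take $u\in\C$ with $u(0)=0$ and $u(1)=\eps_1$, and consider the problem above. Then $\p(\phi)\ge\eps+2s$. Put $b=s/(\kappa\Gamma)$. If $|v^n|\le b\sqrt d$ for all $n$, the estimate is at most $\Gamma\kappa b=s$ in absolute value, and the error exceeds $\eps$. The complementary event has probability at most $Ne^{-b^2d/2}$.
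\end{proof}

The next two lemmas turn the modulus into a sufficient and a necessary sample size.

\begin{lemma}\label{lem:upper}
Let $\delta>0$ and $\omega(W,\delta)<\eps$. Suppose that $E|\Delta_\beta|\le\delta/4$ for all $\beta\in W$ and all problems of size at most $d$. Then a signed rule supported on $W$ succeeds with $N$ samples.
\end{lemma}

\begin{proof}
For $m\in\C$ and $\mu$ finitely supported in $W$, let $F(m,\mu)=m(1)-\mu(m)+\delta\|\mu\|$. The infimum over $\mu$ equals $m(1)$ if $|m|\le\delta$ on $W$, and $-\infty$ otherwise. The function $F$ is continuous and affine in $m$ on a compact convex set, and is convex in $\mu$. By the minimax theorem of Fan (1953),
\[
\inf_\mu\max_mF=\max_m\inf_\mu F=\omega(W,\delta)<\eps.
\]
Since $\C$ is symmetric, there is therefore a $\mu$ with
\[
\max_{m\in\C}|m(1)-\mu(m)|+\delta\|\mu\|<\eps.
\]
The random error $|\pi^N_\mu(\phi)-\mu(m)|$ has mean at most $\delta\|\mu\|/4$. It exceeds $\delta\|\mu\|$ with probability at most $1/4$.
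\end{proof}

\begin{lemma}\label{lem:lower}
Consider a problem of size at most $d$ with response in $\C$, with $\phi\in\{-1,1\}$ and $\p(\phi)>\eps$. Let $\bar\phi$ be the conditional mean of $\phi$ given $H$ under $\Q$. Then
\begin{equation}\label{eq:twopoint}
N^*(d,\eps)\ge\frac1{8\,\Q(\bar\phi^2)}.
\end{equation}
In particular, if $u\in\C$ and $u(1)>\eps+\kappa/\sqrt d$, then
\begin{equation}\label{eq:gausslower}
N^*(d,\eps)\ge\frac{1}{8\,E\{u(\xi/\sqrt d)^2\}}.
\end{equation}
\end{lemma}

\begin{proof}
The problem with test function $-\phi$ also has its response in $\C$. A successful estimator is positive with probability at least $3/4$ in the first problem and at most $1/4$ in the second. The laws of the two data sets are thus at total variation distance at least $1/2$.

The Hellinger affinity between the laws of $(H,\phi)$ and $(H,-\phi)$ is
\[
\alpha=\Q\{(1-\bar\phi^2)^{1/2}\}\ge1-\Q(\bar\phi^2).
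\]
The squared total variation distance between their $N$-fold products is at most $1-\alpha^{2N}\le2N\Q(\bar\phi^2)$. This proves \eqref{eq:twopoint}.

For \eqref{eq:gausslower}, enlarge the Gaussian shift by a coordinate $\sigma\in\{-1,1\}$ whose conditional mean given $x$ is $u(x/\sqrt d)$, and let $\phi=\sigma$. The response is $u_d$, and $u_d(1)>\eps$ by \eqref{eq:ud}.
\end{proof}

\section{Main Results. Necessary and Sufficient Sample Size}\label{sec:main}

Our first theorem holds for every response class and is non-asymptotic. Define
\[
L(d,\eps):=\inf\Bigl\{L>0:\ \omega\bigl([-\sqrt{L/d},\sqrt{L/d}\,],\,e^{-L}\bigr)<\eps\Bigr\}.
\]
The modulus in this definition is non-increasing in $L$, and is at most $e^{-L}$ when $L\ge d$. Hence $L(d,\eps)$ is finite.

\begin{theorem}[The barrier for all estimators]\label{th:general}
For every response class and all $d,\eps>0$,
\[
\tfrac12\,L\bigl(d,\eps+2\kappa/\sqrt d\bigr)-3\ \le\ \log N^*(d,\eps)\ \le\ 3L(d,\eps)+5.
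\]
The upper bound is achieved by a signed rule.
\end{theorem}

\begin{proof}
Let $L>L(d,\eps)$, $W=[-\sqrt{L/d},\sqrt{L/d}\,]$ and $\delta=e^{-L}$. By Lemma \ref{lem:is}\,i), $E|\Delta_\beta|\le2e^{L/2}N^{-1/2}$ on $W$. This is at most $\delta/4$ when $N\ge64e^{3L}$. Lemma \ref{lem:upper} gives a successful signed rule with $N\le65e^{3L}$, and we let $L$ decrease to $L(d,\eps)$.

Now let $0<L<L(d,\eps+2\kappa/\sqrt d)$. There is $u\in\C$ with $u(1)\ge\eps+2\kappa/\sqrt d$ and $|u(\beta)|\le e^{-L}$ for $|\beta|\le\sqrt{L/d}$. Then
\[
E\{u(\xi/\sqrt d)^2\}\le e^{-2L}+\mathrm{pr}(|\xi|>\sqrt L)\le2e^{-L/2},
\]
and \eqref{eq:gausslower} gives $N^*\ge e^{L/2}/16$. If there is no such $L$, the lower bound is trivial.
\end{proof}

The next two theorems sharpen Theorem \ref{th:general} at the two ends of the range. In both, the constants depend on the class, on $\eps$, and on $k$ or $b$, and the upper bounds are achieved by signed rules.

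\begin{theorem}[Polynomial regime]\label{th:poly}
Let $\C$ be smooth and let $k\ge0$ be an integer.
\begin{enumerate}
\item If $\eps>\eps_{k+1}$, then $N^*(d,\eps)\le Cd^k$ for all large $d$.
\item If $k\ge1$ and $\eps<\eps_k$, then $N^*(d,\eps)\ge cd^k$ for some $c>0$ and all large $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $h=d^{-1/2}$ and $W_d=\{0,h,\dots,kh\}$. For the first part, we claim that there is $t>0$ such that $\omega(W_d,th^k)<\eps$ for all large $d$.

If not, there are $d_i\to\infty$, $t_i\to0$ and $m_i\in\C$ with $m_i(1)\ge\eps$ and $|m_i|\le t_ih_i^k$ on $W_{d_i}$. For $j\le k$, the $j$th forward difference of $m_i$ at $0$ with step $h_i$ is at most $2^jt_ih_i^k$ in absolute value. It also equals $h_i^jm_i^{(j)}(s_{ij})$ for some $s_{ij}\in[0,jh_i]$. Hence $m_i^{(j)}(s_{ij})\to0$. Any limit point $m\in\C$ of $(m_i)$ then has $m^{(j)}(0)=0$ for $j\le k$ and $m(1)\ge\eps>\eps_{k+1}$. This contradiction proves the claim.

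On $W_d$, Lemma \ref{lem:is}\,i) gives $E|\Delta_\beta|\le2e^{k^2/2}N^{-1/2}$. This is at most $th^k/4$ when $N\ge64e^{k^2}t^{-2}d^k$, and Lemma \ref{lem:upper} applies.

For the second part, let $u$ attain $\eps_k$. Taylor's theorem gives $|u(\beta)|\le K|\beta|^k$ on $\R$ for some $K$. Thus $E\{u(\xi/\sqrt d)^2\}\le K^2E(\xi^{2k})d^{-k}$, and \eqref{eq:gausslower} applies for large $d$.
\end{proof}

\begin{theorem}[Exponential regime]\label{th:exp}
Let $\C$ be any response class and let $0<b\le1$.
\begin{enumerate}
\item If $\eps>\eta(b)$, then $N^*(d,\eps)\le\exp(b^2d/2+C\sqrt d)$ for $d\ge1$.
\item If $\eps<\eta(b)$, then $N^*(d,\eps)\ge\frac18\exp(b^2d/2)$ for all large $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
By compactness, $\omega([-b,b],\delta)$ decreases to $\eta(b)$ as $\delta\downarrow0$. For the first part, choose $\delta>0$ with $\omega([-b,b],\delta)<\eps$. Then apply Lemma \ref{lem:is}\,ii) with $t^2=24/\delta$, followed by Lemma \ref{lem:upper}.

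For the second part, let $u$ attain $\eta(b)$. Then $E\{u(\xi/\sqrt d)^2\}\le\mathrm{pr}(|\xi|>b\sqrt d)\le e^{-b^2d/2}$, and \eqref{eq:gausslower} applies for large $d$.
\end{proof}

For the classes $\C_M$ these two regimes are the only ones. We use the Denjoy--Carleman theorem in the following form (Rudin, 1987, Theorems 19.10 and 19.11). Consider the smooth functions $f$ on $\R$ such that $|f^{(j)}|\le AB^jM_j$ for all $j$, with some constants $A,B>0$. If $\sum_jM_j/M_{j+1}=\infty$, then any such $f$ that vanishes at a point together with all its derivatives is zero. The class is then called \emph{quasi-analytic}. If the series converges, there is such an $f$ that is non-zero and has compact support.

\begin{theorem}[Dichotomy]\label{th:dichotomy}
Let $\C=\C_M$ and $\eps_\infty:=\lim_k\eps_k$. The following holds for all $\eps>0$ outside a countable set.
\begin{enumerate}
\item If $\eps>\eps_\infty$, then $N^*(d,\eps)\asymp d^k$, where $k\ge0$ is the least integer with $\eps_{k+1}<\eps$.
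\item If $\eps<\eps_\infty$, then $b(\eps):=\sup\{b:\eta(b)>\eps\}$ lies in $(0,1)$, and
\[
\lim_{d\to\infty}\frac{\log N^*(d,\eps)}{d/2}=b(\eps)^2.
\]
\end{enumerate}
Moreover, $\eps_\infty>0$ if and only if $\sum_jM_j/M_{j+1}<\infty$. In that case $b(\eps)\to1$ as $\eps\to0$.
\end{theorem}

\begin{proof}
We exclude the numbers $\eps_k$, the number $\eps_\infty$, and every value that the monotone function $\eta$ takes on an interval of positive length. This set is countable. The first part is then Theorem \ref{th:poly}.

By compactness, $\eps_\infty=u(1)$ for some $u\in\C_M$ whose derivatives of all orders $j\ge0$ vanish at $0$. Let $\tilde u$ equal $u$ on $[0,\infty)$ and zero elsewhere. It is smooth and obeys the same bounds, so $\tilde u\in\C_M$. Its translate $\tilde u(\cdot-b)$ vanishes on $[-b,b]$, which gives
\[
\eta(b)\ge\eps_\infty-\kappa b.
\]
Together with $\eta(b)\le\kappa(1-b)$, this shows that $0<b(\eps)<1$ when $\eps<\eps_\infty$. We have $\eta(b)>\eps$ for $b<b(\eps)$. Because of the excluded values, we also have $\eta(b)<\eps$ for $b>b(\eps)$. The second part follows from Theorem \ref{th:exp}.

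If the series diverges, then $u=0$ and $\eps_\infty=0$. If it converges, take a non-zero compactly supported $f$ as above. Replacing it by $f(\cdot/B)/A$, we may assume that $f\in\C_M$. Given $b<1$, pick $s$ with $f(s)\ne0$ within distance $1-b$ of the left end of the support of $f$. One of the functions $\pm f(\cdot+s-1)$ is positive at $1$, and both vanish on $(-\infty,b]$. Hence $\eps_\infty\ge\eta(b)>0$ for every $b<1$, and so $b(\eps)\to1$ as $\eps\to0$.
\end{proof}

For analytic responses everything can be computed, and the accuracy may be as small as $e^{-cd}$. Put
\[
a:=\frac{\pi}{4R},\qquad \rho:=\tanh a.
\]
Given an integer $1\le k<d$, let $\mu$ have atoms at $\beta_i=i/\sqrt{kd}$, $0\le i\le k$, with masses
\begin{equation}\label{eq:weights}
\mu_i:=\frac{1}{\cosh^2\{a(1-\beta_i)\}}\prod_{l\ne i}\frac{\tanh\{a(1-\beta_l)\}}{\tanh\{a(\beta_i-\beta_l)\}}.
\end{equation}

\begin{theorem}[Analytic responses]\label{th:strip}
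Let $\C=\A_R$. Then $\eps_k=\rho^k$ for all $k\ge1$. For $1\le k<d$, and every problem of size at most $d$ with response in $\A_R$, the signed rule \eqref{eq:weights} satisfies
\begin{equation}\label{eq:rmse}
\bigl[E\{\pi^N_\mu(\phi)-\p(\phi)\}^2\bigr]^{1/2}\le\rho^{k+1}+\frac{2}{\sqrt N}\Bigl(\frac{81\,d}{k}\Bigr)^{k/2}.
\end{equation}
If in addition $k\le p:=\lfloor d/a^2\rfloor$ and $\rho^{k+1}<\eps<\rho^k$, then
\begin{equation}\label{eq:twosided}
\frac18\binom pk\ \le\ N^*(d,\eps)\ \le\ 1+\frac{16}{(\eps-\rho^{k+1})^2}\Bigl(\frac{81\,d}{k}\Bigr)^{k}.
\end{equation}
\end{theorem}

\begin{proof}
The map $z\mapsto\tanh(az)$ sends the strip conformally onto the unit disc and fixes $0$. Schwarz's lemma gives $\eps_k\le\rho^k$, and $m(z)=\tanh^k(az)$ gives equality.

To bound the deterministic error, let
\[
\Pi(z)=\prod_{i=0}^k\tanh\{a(z-\beta_i)\},\qquad K(z)=\frac{2a}{\sinh\{2a(z-1)\}}.
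\]
For $m\in\A_R$, the function $\Pi(1)\,mK/\Pi$ is meromorphic in the strip. Its residue is $m(1)$ at $z=1$ and $-\mu_im(\beta_i)$ at $z=\beta_i$, and it has no other poles. It decays exponentially as $|\mathrm{Re}\,z|\to\infty$. On the lines $z=x\pm iR$ we have $|\Pi|=1$ and $|K|=2a/\cosh\{2a(x-1)\}$. Integrate along the lines $\mathrm{Im}\,z=\pm R'$ and let $R'\uparrow R$. The residue theorem and dominated convergence give
\[
|m(1)-\mu(m)|\le\frac{|\Pi(1)|}{\pi}\int_\R\frac{2a\,dx}{\cosh\{2a(x-1)\}}=|\Pi(1)|\le\rho^{k+1}.
\]

For the random error, put $h=(kd)^{-1/2}$. Concavity gives $\tanh(ax)\ge\rho x$ on $[0,1]$, and each numerator in the product in \eqref{eq:weights} is at most $\rho$. Therefore $|\mu_i|\le h^{-k}/\{i!\,(k-i)!\}$, and
\[
\|\mu\|\le\frac{(2/h)^k}{k!}\le\Bigl(\frac{4e^2d}{k}\Bigr)^{k/2}.
\]
Since $\beta_i^2d\le k$, Lemma \ref{lem:is}\,i) bounds the $L^2$ norm of $\pi^N_\mu(\phi)-\mu(m)$ by $2e^{k/2}\|\mu\|N^{-1/2}$. As $4e^3<81$, this proves \eqref{eq:rmse}. Chebyshev's inequality applied to the random error gives the upper bound in \eqref{eq:twosided}.

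For the lower bound, let $\Q$ be uniform on $\{-1,1\}^p$, with $H=a\sum_jx_j$ and $\phi=x_1\cdots x_k$. The size is at most $pa^2\le d$. The response is $\tanh^k(a\beta)$, so $\p(\phi)=\rho^k>\eps$. Let $S_k=\sum_{|J|=k}\prod_{j\in J}x_j$. It is a function of $H$, so by symmetry $\bar\phi=S_k/\binom pk$. The terms of $S_k$ are orthonormal, hence $\Q(\bar\phi^2)=1/\binom pk$. Now apply \eqref{eq:twopoint}.
\end{proof}

\begin{remark}
In each lower bound the two problems being compared share the law of $H$. Knowing that law, or the normalizing constant, therefore does not help. The lower bounds in Theorems \ref{th:general}--\ref{th:dichotomy} use only the Gaussian shift, for which $\dkl(\p\|\Q)=d/2$. In terms of the divergence, the two alternatives in Theorem \ref{th:dichotomy} are $\dkl^{\,k}$ and $\exp\{(b^2+o(1))\dkl\}$.
\end{remark}

\begin{remark}\label{rem:local}
The proof of the first part of Theorem \ref{th:poly} uses neither translation invariance nor any $\beta$ outside $[0,1]$. It applies to every compact, convex, symmetric subset of $C^\infty[0,1]$, assuming only that $\Lambda''\le d$ on $[0,1]$. Suppose in particular that the responses are holomorphic and uniformly bounded on a fixed connected complex neighbourhood of $[0,1]$. Then $\eps_\infty=0$ by the identity theorem, and every fixed accuracy is reached with polynomially many samples.
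\end{remark}

\begin{remark}
The absence of intermediate rates does not extend to all smooth classes. Write $G(x)=\prod_{i\ge0}(1-4^{-i}x)=\sum_jc_jx^j$, and let $u(\beta)=\sum_jc_j\cos(2^js\beta)$, with $s>0$ chosen so that $u(1)\ne0$. Since $G$ is entire, $u$ is smooth. It is even and $u^{(2l)}(0)=(-s^2)^lG(4^l)=0$ for all $l\ge0$. Let $\C$ be the closed convex hull of the translates of $\pm u/\sup|u|$. Then $\eps_\infty>0$. Every member of $\C$ has a lacunary Fourier series, so no non-zero member vanishes on an interval (Zygmund, 1959, Ch.~V). Hence $\eta\equiv0$. By Theorems \ref{th:poly} and \ref{th:exp}, for $\eps<\eps_\infty$ the sample size grows faster than every power of $d$ but is $e^{o(d)}$.
\end{remark}

\section{Examples}\label{sec:examples}

Table \ref{tab:orders} gives the optimal sample size for several classes. The analytic rows follow from Theorem \ref{th:strip}. The last row follows from Theorem \ref{th:exp}, because $\eta(b)=1-b$ for $\mathcal L_1$. By Proposition \ref{prop:mass}, non-negative normalized weights need exponentially many samples in every entry of the table. As $R\to0$ we have $\log(1/\rho)\sim2e^{-\pi/(2R)}$, so the power is moderate only if the strip is not narrow. The lower bound shows that no estimator avoids this.

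\begin{table}[ht]
\centering
\caption{Order of $N^*(d,\eps)$ as $d\to\infty$.}\label{tab:orders}
\smallskip
\begin{tabular}{lcc}
Class & $\eps=0.1$ & $\eps=0.01$\\ \hline
$\A_4$ & $d$ & $d^2$\\
$\A_2$ & $d^2$ & $d^4$\\
$\A_1$ & $d^5$ & $d^{10}$\\
$\A_{1/2}$ & $d^{26}$ & $d^{53}$\\
$\mathcal L_1$ & $e^{0.405\,d+o(d)}$ & $e^{0.49005\,d+o(d)}$
\end{tabular}
\end{table}

We next show that nonlinear Bayesian problems with a weakly dependent prior and arbitrarily informative bounded local data fall on the polynomial side. On a product of $p$ probability spaces $(\mathcal X_j,q_j)$, let
\[
\Q(dx)\propto\exp\Bigl\{\sum_i\psi_i(x)\Bigr\}\prod_jq_j(dx_j),\qquad H(x)=\sum_jh_j(x_j),\qquad|h_j|\le B.
\]
Assume that each real function $\psi_i$ depends on at most $r\ge2$ coordinates, and that each coordinate enters at most $D$ of them. Assume also that changing one coordinate changes $\psi_i$ by at most $\lambda:=\{3(D+2)\sqrt{r-1}\}^{-1}$. Let $\phi$ depend on at most $r$ coordinates, with $|\phi|\le1$.

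We use Theorem 1.1 of Barvinok (2024). It concerns complex functions on a product of probability spaces, each depending on at most $r$ coordinates, with each coordinate entering at most $c$ of them. If changing one coordinate changes each function by at most $\{3c\sqrt{r-1}\}^{-1}$, then the exponential of their sum has non-zero expectation.

Let $z=\beta+iy$ with $|y|<R:=\lambda/(2B)$, and let $t$ be complex with $|t|\le\lambda/3$. Absorb $e^{\beta h_j}$ into $q_j$, and apply the theorem with $c=D+2$ to the functions $\psi_i$, $iyh_j$ and $\log(1+t\phi)$. The last of these varies by at most $2|t|/(1-|t|)\le\lambda$. We obtain
\[
\Q\{e^{zH}(1+t\phi)\}\ne0.
\]
Taking $t=0$ shows that $m(z)=\Q(e^{zH}\phi)/\Q(e^{zH})$ is holomorphic in the strip. Varying $t$ shows that $|m(z)|<3/\lambda$. Thus the response of $\lambda\phi/3$ lies in $\A_R$. The same bound for $h_j/B$, together with Cauchy's estimate, gives
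\[
\Lambda''(\beta)=\sum_j\frac{d}{d\beta}\p_\beta(h_j)\le\frac{6pB^2}{\lambda^2}.
\]
By \eqref{eq:rmse}, $O(p^k)$ samples from the prior estimate $\p(\phi)$ to accuracy $\eps$, for any $k\ge1$ with $3\rho^{k+1}/\lambda<\eps$. By contrast, $\dkl$ is proportional to $p$ already for independent, identically distributed coordinates and a common non-constant $h_j$.

This example includes filtering in weakly interacting space--time models, of the kind studied by Rebeschini \& van Handel (2015), with $p$ the number of sites times the number of steps. Their block filter has a local error that is free of the dimension, but it must split the likelihood into local factors. A signed rule uses only the total log-likelihood of each simulated trajectory.

Finally, weak dependence in the above sense is not essential. Let $\Q$ and $\p$ be hard-core measures on a graph with $p$ vertices and maximum degree at most $D\ge3$, at two positive fugacities below the uniqueness threshold $(D-1)^{D-1}/(D-2)^D$. The partition function has no zeros in a complex neighbourhood of the interval between the fugacities, and this neighbourhood does not depend on the graph (Peters \& Regts, 2019, Theorem 1.1). On its compact subsets that avoid the origin, the vertex occupation probabilities are uniformly bounded (Regts, 2023, Lemma 5). Cauchy's estimate again gives $\Lambda''=O(p)$ on $[0,1]$. By Remark \ref{rem:local}, polynomially many samples from $\Q$ estimate any given occupation probability under $\p$ to any fixed accuracy.

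\section{Conclusion}\label{sec:conclusion}

The exponential cost of importance sampling can have two causes. One is the use of non-negative weights, and it is present in every non-trivial class. The other is a lack of information in the sample. Among the classes defined by bounds on derivatives, it is present exactly when quasi-analyticity fails. When it is absent, the optimal sample size is an integer power of the size of the problem, and a signed combination of finitely many tempered estimators attains it.

Our rules require the response class and a bound on the size, and the powers can be too large for practical use. It remains open to adapt to an unknown class, to close the factor of six in Theorem \ref{th:general} for the intermediate rates, and to combine signed rules with resampling.

\end{document}
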